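# A single sign comparison shows that the Cold Posterior Effect implies underfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The cold posterior effect (CPE) (Wenzel et al., 2020) occurs when lowering the temperature of a Bayesian posterior improves its predictions. Zhang, Wu, Ortega and Masegosa (2023) showed, by differentiating the training and test losses in the temperature, that this can happen only if the Bayesian posterior underfits. In this work, we prove their theorem without computing either derivative. After the log-likelihood is centered, all that is needed is that *$u$ and $e^{tu}-1$ have the same sign when $t>0$*. The proof takes a few lines, gives strict inequalities with no non-degeneracy assumption, and applies to every colder posterior that predicts better. The same centering recovers their two gradient formulas.

## 1 Introduction

In Bayesian deep learning, a posterior sharpened with a temperature $T<1$ often predicts better than the Bayesian posterior at $T=1$. Wenzel et al. (2020) called this the cold posterior effect (CPE).

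One group of works looks for its causes. The candidates include the prior (Fortuin et al., 2022; Cheng et al., 2026), the likelihood (Aitchison, 2021), data augmentation (Izmailov et al., 2021; Nabarro et al., 2022) and approximate inference (Odgers et al., 2026).

Zhang et al. (2023) asked instead what the effect says about the exact posterior. Their main theorem is that a CPE forces underfitting: some other posterior has lower training loss and lower test loss. They show that the gradient of the training loss is minus a variance, and they argue that this variance is nonzero in practice. They then compute the gradient of the test loss to show that the training loss is above its minimum. An extended journal version appeared as Zhang et al. (2024). Our comparisons and statement numbers refer to the 2023 version only.

Other works have studied the training loss of tempered posteriors for different purposes, such as estimating marginal likelihoods (Friel et al., 2014) and regularized risk minimization (Perlaza et al., 2022). Its monotonicity in the temperature is well known there, through variances and relative entropies.

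This work replaces these tools with a sign comparison. The device is classical: it is the usual proof of Chebyshev's inequality that a random variable is nonnegatively correlated with an increasing function of itself (see Hardy et al., 1952, §2.17, for the inequality). We claim no new inequality. Our observation is that this one step proves the whole underfitting theorem, including strictness.

**Contributions** **(i)** We give a short, self-contained proof that the CPE implies underfitting (Theorem 2 in Section 3). **(ii)** We recover the two gradient theorems of Zhang et al. (2023), with all limits justified (Theorems 3 and 4). The main proof uses neither. **(iii)** We compare the proof with the earlier arguments in Section 4, and cover data augmentation in Section 5.

## 2 Background

### 2.1 Notation

Let $D=\{(y_i,x_i)\}_{i=1}^n$ be a fixed training set, and let $\nu$ be the data-generating distribution. Each parameter $\theta\in\Theta$ gives a conditional density $p(y|x,\theta)\in[0,\infty)$, jointly measurable in its arguments. The likelihood is $p(D|\theta)=\prod_i p(y_i|x_i,\theta)$. It may vanish, and it need not be bounded.

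For a distribution $\rho$ on $\Theta$, the *empirical Gibbs loss* (training loss) and the *Bayes loss* (test loss) are

$$
\hat G(\rho)=\mathbb E_\rho[-\ln p(D|\theta)],\qquad
B(\rho)=\mathbb E_\nu\big[-\ln \mathbb E_\rho[p(y|x,\theta)]\big].
$$

We omit the factor $1/n$ from $\hat G$, as Zhang et al. (2023) do in their theorems and proofs.

### 2.2 Tempered Bayesian Learning

Given a prior probability distribution $\pi$ and $\lambda=1/T>0$, the *tempered posterior* is

$$
p^\lambda(d\theta)\propto p(D|\theta)^\lambda\,\pi(d\theta).
$$

It *exists* when its normalizing constant is positive and finite. The Bayesian posterior is $p^1$, cold posteriors have $\lambda>1$, and we set $p^0=\pi$.

If $p^\mu$ exists and $0<\lambda<\mu$, then $p^\lambda$ exists and $\hat G(p^\lambda)$ is finite. This is because $s^\lambda(1+|\ln s|)/(1+s^\mu)$ is bounded on $s>0$.

## 3 The CPE implies underfitting by a sign comparison

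We use the definitions of Zhang et al. (2023).

**Definition 1.** The Bayesian posterior *underfits* if some distribution $\rho$ satisfies both $\hat G(\rho)<\hat G(p^1)$ and $B(\rho)<B(p^1)$. There is a *CPE* if $B(p^\lambda)$ is defined and finite near $\lambda=1$ and

$$
\nabla_\lambda B(p^\lambda)_{|\lambda=1}<0 .
$$

The next statement contains their main result, namely their Insight 1 together with their Proposition 3. Proofs for this section are in Appendix A.

**Theorem 2.** *Let $\lambda>1$ be such that $p^\lambda$ exists and $B(p^\lambda)<B(p^1)$. Then*

$$
\hat G(p^1)\;>\;\hat G(p^\lambda)\;\ge\;\inf_\theta\,[-\ln p(D|\theta)] . \tag{1}
$$

*If there is a CPE, every $\lambda>1$ close enough to $1$ satisfies the hypothesis. Hence a CPE implies that the Bayesian posterior underfits.*

The proof rests on one identity. Let $u=\ln p(D|\theta)+\hat G(p^1)$ be the log-likelihood centered under $p^1$, and let $t=\lambda-1$. Then

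$$
\hat G(p^1)-\hat G(p^{\lambda})=\frac{\mathbb E_{p^1}\big[u\,(e^{tu}-1)\big]}{\mathbb E_{p^1}[e^{tu}]},
$$

and the integrand in the numerator is positive wherever $u\ne0$.

**Insight 1.** Cooling either leaves the posterior unchanged or strictly lowers its training loss. A lower test loss excludes the first case. Nothing else about $B$ is used, so the theorem also holds for any other test criterion determined by the posterior, such as classification error or the Brier score.

How fast does the training loss fall? Dividing the identity by $t$ and letting $t\to0$ turns the integrand into $u^2$. This gives Theorem 2 of Zhang et al. (2023), a formula also derived by Friel et al. (2014).

**Theorem 3.** *Suppose $p^\mu$ exists and $0<\lambda<\mu$. Then*

$$
\nabla_\lambda\hat G(p^\lambda)=-\mathbb V_{p^\lambda}\big(\ln p(D|\theta)\big)\le0,
$$

*where $\mathbb V$ is the variance. If $\hat G(p^0)$ is finite, the formula also holds for the right derivative at $\lambda=0$, where both sides may be $-\infty$.*

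It remains to describe when the test loss is stationary. For a new sample $z=(y,x)$, define the updated posterior and its average by

$$
\tilde p^\lambda_z(d\theta)\propto p(y|x,\theta)\,p^\lambda(d\theta),\qquad \bar p^\lambda=\mathbb E_{z\sim\nu}[\tilde p^\lambda_z].
$$

The following result contains Proposition 6 and Theorem 4 of Zhang et al. (2023). Here differentiability is part of the conclusion.

**Theorem 4.** *If the Bayes loss of the tempered posterior is defined and finite in a neighborhood of $\lambda>0$, then it is differentiable at $\lambda$, and*

$$
\nabla_\lambda B(p^\lambda)=\hat G(\bar p^\lambda)-\hat G(p^\lambda).
$$

*In particular, for $\lambda=1$, the gradient vanishes exactly when $\hat G(\bar p^1)=\hat G(p^1)$.*

**Insight 2.** The gradient formulas measure how quickly the two losses change. The implication from the CPE to underfitting does not depend on them.

## 4 Variances, Divergences and the CPE

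We now compare the proof of Theorem 2 with the other routes to it that we know. To our knowledge, only the first has been used for the CPE.

**The gradient argument:** Zhang et al. (2023, Appendix A) reach their conclusion in four steps.

1. They differentiate a normalized integral to obtain a covariance formula, and from it the variance formula.
2. They analyze the case of zero variance in a separate proposition, and set that case aside as impractical.
3. They differentiate $B$ through two expectations and a logarithm, and exchange the integrals to introduce $\bar p^\lambda$.
4. They compare $p^1$ with $\bar p^1$ to place $\hat G(p^1)$ strictly above the minimum loss.

The sign comparison replaces steps 1 and 2, and it excludes the degenerate case by the hypothesis itself. Steps 3 and 4 disappear, because $p^\lambda$ already has a lower training loss than $p^1$. No limit is exchanged with an integral, so there is no differentiation to justify.

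**The variational argument:** The Gibbs variational principle characterizes $p^\lambda$ as the unique minimizer of $\lambda\hat G(\rho)+\mathrm{KL}(\rho\|\pi)$. Adding the optimality inequalities at two temperatures proves monotonicity. This is short once the principle is granted, but a complete proof must establish the principle, its uniqueness clause, and the finiteness of the terms that cancel.

**The divergence argument:** The closest alternative is the identity

$$
(\lambda-1)\big(\hat G(p^1)-\hat G(p^\lambda)\big)=\mathrm{KL}(p^\lambda\|p^1)+\mathrm{KL}(p^1\|p^\lambda),
$$

combined with Gibbs' inequality and its equality case. Friel et al. (2014, §2.2) discuss this relation and credit Calderhead and Girolami (2009), Lefebvre et al. (2010) and Behrens et al. (2012).

The positivity of the right-hand side can itself be reduced to a sign comparison, so the two proofs are close relatives, and our saving here is smaller than over the gradient argument. We compare signs directly, without forming divergences or logarithms of normalizing constants. Also, one variable $u$ serves for all temperatures, which is why Theorem 3 follows by taking a limit.

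## 5 Data Augmentation and Underfitting

With random transformations $h$ of the inputs, training targets the pseudo-likelihood

$$
w(\theta)=\exp\Big(\sum_{i=1}^n\mathbb E_h[\ln p(y_i|h(x_i),\theta)]\Big)
$$

in place of $p(D|\theta)$ (Nabarro et al., 2022; Zhang et al., 2023, §5). Our proofs use only that $\theta\mapsto p(D|\theta)$ is measurable with values in $[0,\infty)$. Whenever $w$ has this property, Theorems 2–4 hold for it with the same proofs. Thus a CPE under augmentation implies underfitting, with the training loss measured on the augmented data.

## 6 Conclusions

The underfitting theorem of Zhang et al. (2023) follows from centering the log-likelihood and comparing two signs. The argument covers infinitesimal and finite changes of temperature alike, and it assumes only what is needed for the CPE to be defined.

## A Proofs for Section 3

Section A.1 is the entire proof of the main theorem. Sections A.2 and A.3 prove the supplementary gradient formulas.

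### A.1 Proof of Theorem 2

Write $\mathbb E=\mathbb E_{p^1}$, $t=\lambda-1>0$ and $u=\ln p(D|\theta)+\hat G(p^1)$. Then $\mathbb E[u]=0$ and $p^\lambda\propto e^{tu}p^1$, so

$$
\hat G(p^1)-\hat G(p^\lambda)=\mathbb E_{p^\lambda}[u]=\frac{\mathbb E[u\,e^{tu}]}{\mathbb E[e^{tu}]}=\frac{\mathbb E[u\,(e^{tu}-1)]}{\mathbb E[e^{tu}]}. \tag{2}
$$

The numerators are well defined, possibly $+\infty$, because $ue^{tu}\ge u$.

Since $B(p^\lambda)\ne B(p^1)$, we have $p^\lambda\neq p^1$, so $u$ is not almost surely zero. As $u(e^{tu}-1)>0$ wherever $u\ne0$, the right-hand side of (2) is positive. This is the first inequality in (1). The second holds because an average is at least the infimum.

Finally, a negative derivative at $1$ gives $B(p^\lambda)<B(p^1)$ for all $\lambda>1$ close enough to $1$. ∎

### A.2 Proof of Theorem 3

From now on we center at $\lambda$, writing $\mathbb E=\mathbb E_{p^\lambda}$ and $u=\ln p(D|\theta)+\hat G(p^\lambda)$. By convexity of the exponential,

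$$
\left|\frac{e^{tu}-1}{t}\right|\le\frac{e^{|t||u|}-1}{|t|}\le\frac{e^{\delta|u|}}{\delta}\qquad\text{for }0<|t|\le\delta. \tag{3}
$$

Let $\lambda>0$ and choose $0<2\delta<\min(\lambda,\mu-\lambda)$. Both $p^{\lambda\pm2\delta}$ exist, so

$$
\mathbb E[e^{2\delta|u|}]\le\mathbb E[e^{2\delta u}]+\mathbb E[e^{-2\delta u}]<\infty .
$$

In particular, $|u|e^{\delta|u|}$ is integrable. For $0<|t|\le\delta$, the computation in (2) gives

$$
\frac{\hat G(p^\lambda)-\hat G(p^{\lambda+t})}{t}=\frac{\mathbb E\big[u\,(e^{tu}-1)/t\big]}{\mathbb E[e^{tu}]}. \tag{4}
$$

As $t\to0$, dominated convergence and (3) send the numerator to $\mathbb E[u^2]=\mathbb V_{p^\lambda}(\ln p(D|\theta))$ and the denominator to $1$.

Now let $\lambda=0$, with $\hat G(p^0)$ finite. Then $u$ is integrable, and (4) holds for $0<t\le\delta:=\mu/2$. The denominator tends to $1$, because $e^{tu}\le1+e^{\delta u}$. For the numerator,

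$$
0\le u\,(e^{tu}-1)/t\le u^2+u^2e^{\delta u}.
$$

The last term is integrable, being at most a constant times $1+e^{\mu u}$. The numerator therefore tends to $\mathbb E[u^2]$, by dominated convergence if this is finite and by Fatou's lemma otherwise. ∎

### A.3 Proof of Theorem 4

Keep $\mathbb E$ and $u$ as in Section A.2. Choose $0<\delta<\lambda$ such that $B(p^{\lambda+t})$ is finite for $|t|\le\delta$. For each such $t$, the predictive density is positive and finite at $\nu$-almost every $z=(y,x)$. In particular, $\tilde p^\lambda_z$ is defined for almost every $z$. Write $\mathbb E_z$ for expectation under it, and set $K_z(t)=\ln\mathbb E_z[e^{tu}]$.

Since $p^{\lambda+t}\propto e^{tu}p^\lambda$,

$$
\mathbb E_{p^{\lambda+t}}[p(y|x,\theta)]=\mathbb E[p(y|x,\theta)]\;\frac{\mathbb E_z[e^{tu}]}{\mathbb E[e^{tu}]}.
$$

Taking logarithms shows that $K_z(t)$ is $\nu$-integrable for $|t|\le\delta$, and that

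$$
B(p^{\lambda+t})-B(p^\lambda)=\ln\mathbb E[e^{tu}]-\mathbb E_\nu[K_z(t)]. \tag{5}
$$

Let $A(z)=\delta^{-1}\ln\mathbb E_z[e^{\delta|u|}]$. This function is $\nu$-integrable, because

$$
0\le\delta A(z)\le\ln2+|K_z(\delta)|+|K_z(-\delta)|.
$$

Jensen's inequality gives $\mathbb E_z[|u|]\le A(z)$ and, for $|t|\le\delta$,

$$
-|t|A(z)\le t\,\mathbb E_z[u]\le K_z(t)\le\ln\mathbb E_z\big[(e^{\delta|u|})^{|t|/\delta}\big]\le|t|A(z).
$$

Wherever $A(z)$ is finite, (3) and dominated convergence give $\mathbb E_z[e^{tu}]=1+t\,\mathbb E_z[u]+o(t)$, so $K_z(t)/t\to\mathbb E_z[u]$. In the same way, $t^{-1}\ln\mathbb E[e^{tu}]\to\mathbb E[u]=0$.

Divide (5) by $t$ and apply dominated convergence with the bound $A$. This yields

$$
\nabla_\lambda B(p^\lambda)=-\mathbb E_\nu\big[\mathbb E_z[u]\big]=-\mathbb E_{\bar p^\lambda}[u]=\hat G(\bar p^\lambda)-\hat G(p^\lambda).
$$

The middle equality holds by the definition of $\bar p^\lambda$, since $\mathbb E_\nu[\mathbb E_z[|u|]]\le\mathbb E_\nu[A]<\infty$. ∎
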